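\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\w}{_{\mathcal W}}
\newcommand{\f}{_{\mathcal F}}

\title{A counting proof of the Bini--Meini theorem on the exponential
of quasi-Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T(a)=(a_{j-i})_{i,j\ge1}$ be the Toeplitz matrix of a symbol
$a(z)=\sum_{k\in\ZZ}a_kz^k$ with $\sum_k|ka_k|<\infty$, and let $E$
have absolutely summable entries. Bini and Meini proved that
$\exp(T(a)+E)-T(\exp(a))$ has absolutely summable entries too, and
bounded the sum of their moduli. We give a short, self-contained proof
of this theorem, bounds included, by counting the walks that leave the
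positive integers and come back. The proof uses no Hankel matrices and
no recurrences. It gives sharper bounds, and all it requires of the
symbol is that $\sum_k|a_k|$ and $\sum_{h,k\ge1}\min(h,k)|a_{-h}a_k|$
be finite. For summable coefficients with $a_k\ge0$ for all $k\ne0$,
the second condition is also necessary.
\end{abstract}

\section{The problem and its motivation}

Let $\mathcal W$ be the Wiener algebra of the complex Laurent series
$a(z)=\sum_{k\in\ZZ}a_kz^k$ with $\|a\|\w=\sum_k|a_k|<\infty$, and let
$T(a)=(a_{j-i})$, with $i,j$ in $\ZZ^+=\{1,2,\ldots\}$. Write
$\mathcal F$ for the space of the matrices $E=(e_{i,j})_{i,j\in\ZZ^+}$
with $\|E\|\f=\sum_{i,j}|e_{i,j}|<\infty$. Following \cite{bm}, we call
\[
A=T(a)+E,\qquad a\in\mathcal W,\quad E\in\mathcal F,
\]
\emph{quasi-Toeplitz} if, in addition, $\|a'\|\w=\sum_k|ka_k|$ is finite.

Such matrices describe queues and random walks whose rules are
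translation invariant away from a boundary. Each of them can be stored,
to any accuracy, as a banded Toeplitz matrix plus a finite block. To
solve $v'=Av$ in this format, one needs to know that $\exp(A)$ has the
same structure. Throughout the paper we put
\[
D_n=A^n-T(a^n),\qquad F=\exp(A)-T(\exp(a)),
\]
and $\alpha=\|a\|\w$, $\beta=\|E\|\f$, $\xi=\alpha+\beta$. We take
$0^0=1$, and a term whose integer coefficient vanishes is read as zero.
The main theorem of Bini and Meini is the following
\cite[Theorem 4.1]{bm}; the case $E=0$ is \cite[Theorem 3.3]{bm}.

\begin{theorem}[Bini and Meini]\label{th:bm}
If $a,a'\in\mathcal W$ and $E\in\mathcal F$, then $F\in\mathcal F$ and,
for $n\ge0$,
\[
\|D_n\|\f\le\sum_{j=0}^{n-1}\xi^j\gamma_{n-j},\qquad
\|F\|\f\le\Bigl(\frac12\|a'\|\w^2+\beta\Bigr)e^{\xi},
\]
where $\gamma_m=(m-1)\alpha^{m-2}\|a'\|\w^2+\alpha^{m-1}\beta$.
\end{theorem}

We know of two earlier approaches. Both start from the classical
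identity expressing $T(ab)-T(a)T(b)$ as a product of two Hankel
matrices. Both then bound the $\mathcal F$-norm of a Hankel matrix by
the derivative of its symbol, apply the product rule, and prove
inequalities for products in $\mathcal F$ and for products of Toeplitz
matrices with elements of $\mathcal F$. In \cite{bm} these facts lead
to an inhomogeneous recurrence for $D_n$, which is estimated and
summed. Bini, Massei and Meini \cite[Theorem 3.7]{bmm} use them instead
to show that quasi-Toeplitz matrices form a Banach algebra with the
norm $\|a\|\w+\|a'\|\w+\|E\|\f$. This gives $F\in\mathcal F$
\cite[Theorem 3.1]{bmm2}, but the resulting bound is exponential in
$\|a'\|\w$, and for finer estimates \cite{bmm2} relies on the recurrence
of \cite{bm}. Later work such as \cite{bmr} deals with corrections that
are compact on $\ell^2$, a property weaker than membership in
$\mathcal F$.

\subsection{New results}

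We prove Theorem \ref{th:bm} without any of these intermediate results.
We write $A$ as a linear combination of shifts and matrix units, and
multiply out $A^n$. A product of shifts is a shift with some of its
ones deleted, and we count the deleted ones. Every other product has at
most one nonzero entry. The triangle inequality then finishes the proof.

The count produces the constant
\begin{equation}\label{eq:kappa}
\kappa=\sum_{h,k\ge1}\min(h,k)\,|a_{-h}a_k|\le\|a'\|\w^2,
\end{equation}
where the inequality holds because $\min(h,k)\le hk$. Assuming only
$a\in\mathcal W$, $\kappa<\infty$ and $E\in\mathcal F$, we obtain
$\|F\|\f\le(\frac12\kappa+e^\beta-1)e^\alpha$.

Expanding powers of a Toeplitz matrix over walks is an old idea. It was
used for traces by Kac, Murdock and Szeg\H o \cite{kms}, and by Kac
\cite{kac} in his proof of the strong Szeg\H o theorem; see \cite{bam}
for a survey. Closest to our argument is the recent account of that
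theorem by Klich and Rajagopal \cite{kr}. They explain the failure of
truncation to commute with the exponential by the paths that leave an
interval and return, and they note that a jump of length $k$ crosses an
endpoint from $k$ sites. They apply this count to the trace of the
second-order term, and treat higher orders by other means. What we add
is a count at every order and for all entries, obtained by assigning to
each such path an exit step and a re-entry step.

Section \ref{sec:pre} fixes the expansions. Section \ref{sec:toep}
contains the count and settles the case $E=0$. Section \ref{sec:gen}
adds $E$ and completes the proof of Theorem \ref{th:bm}. Section
\ref{sec:fin}, which is not needed for that proof, discusses the
condition $\kappa<\infty$, other functions, and finite matrices.

\section{Preliminaries}\label{sec:pre}

For $k\in\ZZ$, the \emph{shift} $Z_k=T(z^k)$ has ones in the positions
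$(i,i+k)$ and zeros elsewhere. The \emph{matrix unit} $U_{i,j}$ has a
single one, in position $(i,j)$. These matrices have operator norm $1$
on $\ell^p(\ZZ^+)$, for any $1\le p\le\infty$. Hence, for
$a\in\mathcal W$ and $E\in\mathcal F$, the series
\begin{equation}\label{eq:exp}
T(a)=\sum_{k\in\ZZ}a_kZ_k,\qquad E=\sum_{i,j\ge1}e_{i,j}U_{i,j}
\end{equation}
converge absolutely in operator norm and may be multiplied term by
term. In particular, $A$ is bounded and the linear map $a\mapsto T(a)$
is continuous. Subtracting the power series of $\exp(A)$ and
$T(\exp(a))$ gives
\begin{equation}\label{eq:F}
F=\sum_{n\ge0}\frac1{n!}D_n .
\end{equation}
Convergence in operator norm implies convergence of each entry, so the
triangle inequality $\|\sum_mX_m\|\f\le\sum_m\|X_m\|\f$ applies to all
the series below.

\section{Exponential of a Toeplitz matrix}\label{sec:toep}

For integers $k_1,\ldots,k_n$, let
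\[
\Delta(k_1,\ldots,k_n)=Z_{k_1+\cdots+k_n}-Z_{k_1}\cdots Z_{k_n}.
\]
Multiplying out $a^n$ and $T(a)^n$, we get
\begin{equation}\label{eq:walks}
T(a^n)-T(a)^n=\sum_{k_1,\ldots,k_n\in\ZZ}
a_{k_1}\cdots a_{k_n}\,\Delta(k_1,\ldots,k_n).
\end{equation}
Write $k^+=\max(k,0)$ and $k^-=\max(-k,0)$.

\begin{lemma}\label{lem}
The entries of $\Delta(k_1,\ldots,k_n)$ are zeros and ones, and the
number of ones is at most $\sum_{1\le r<s\le n}\min(k_r^-,k_s^+)$.
\end{lemma}

\begin{proof}
For $i\ge1$ consider the walk $x_t=i+k_1+\cdots+k_t$, $0\le t\le n$.
Row $i$ of $Z_{k_1+\cdots+k_n}$ has a single one, in column $x_n$, if
the walk \emph{ends} in $\ZZ^+$, and is zero otherwise. Row $i$ of
$Z_{k_1}\cdots Z_{k_n}$ has a single one, in the same column, if the
walk \emph{stays} in $\ZZ^+$, and is zero otherwise. So row $i$ of the
difference is zero or has a single one. In the latter case the walk
leaves $\ZZ^+$ at some step $r$ and re-enters it at some step $s>r$,
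which means that
\[
1\le x_{r-1}\le -k_r\qquad\text{and}\qquad 1\le x_s\le k_s .
\]
Changing $i$ translates the walk. Thus, for a given pair $r<s$, the
first condition holds for at most $k_r^-$ values of $i$, and the second
for at most $k_s^+$ values. Summing over the pairs gives the claim.
\end{proof}

\begin{theorem}\label{th:toep}
If $a\in\mathcal W$ and $\kappa<\infty$, then, for $n\ge0$,
\[
\|T(a)^n-T(a^n)\|\f\le\binom n2\kappa\,\alpha^{n-2},\qquad
\|\exp(T(a))-T(\exp(a))\|\f\le\frac12\kappa\,e^\alpha .
\]
\end{theorem}

\begin{proof}
For $n\le1$ the first difference is zero. For $n\ge2$, by
\eqref{eq:walks} and Lemma \ref{lem}, its norm is at most
\[
\sum_{1\le r<s\le n}\ \sum_{k_1,\ldots,k_n\in\ZZ}
|a_{k_1}\cdots a_{k_n}|\min(k_r^-,k_s^+).
\]
For each of the $\binom n2$ pairs, the sum over $k_r,k_s$ gives
$\kappa$, and the sum over each of the other $n-2$ indices gives a
factor $\alpha$. This is the first bound. The second follows from
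\eqref{eq:F} with $E=0$.
\end{proof}

\section{The general case}\label{sec:gen}

The same expansion accounts for the correction $E$.

\begin{theorem}\label{th:gen}
If $a\in\mathcal W$, $\kappa<\infty$ and $E\in\mathcal F$, then, for
$n\ge0$,
\[
\|D_n\|\f\le\binom n2\kappa\,\alpha^{n-2}+\xi^n-\alpha^n,\qquad
\|F\|\f\le\Bigl(\frac12\kappa+e^\beta-1\Bigr)e^\alpha .
\]
\end{theorem}

\begin{proof}
Multiply out $A^n$ using \eqref{eq:exp}. The moduli of the coefficients
add up to $\xi^n$. The products made of shifts alone form $T(a)^n$ and
contribute $\alpha^n$ to this total. Each remaining product is a matrix
unit or zero, because multiplying a matrix unit on either side by a
shift or a matrix unit can only move or delete its single one. Therefore
\begin{equation}\label{eq:pert}
\|A^n-T(a)^n\|\f\le\xi^n-\alpha^n .
\end{equation}
Together with Theorem \ref{th:toep}, this gives the first bound. The
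second follows from \eqref{eq:F}.
\end{proof}

It remains to see that these bounds do not exceed those of Bini and Meini.

\begin{proof}[Proof of Theorem \ref{th:bm}]
By \eqref{eq:kappa}, $\kappa\le\|a'\|\w^2<\infty$, so Theorem
\ref{th:gen} applies. The bound on $F$ follows from $e^\alpha\le e^\xi$
and $e^\beta-1\le\beta e^\beta$. For $D_n$, since $\xi\ge\alpha$ and
$\beta=\xi-\alpha$, we have
\begin{align*}
\sum_{j=0}^{n-1}\xi^j\gamma_{n-j}
&=\|a'\|\w^2\sum_{j=0}^{n-2}(n-1-j)\,\xi^j\alpha^{n-2-j}
 +(\xi-\alpha)\sum_{j=0}^{n-1}\xi^j\alpha^{n-1-j}\\
&\ge\binom n2\kappa\,\alpha^{n-2}+\xi^n-\alpha^n .\qedhere
\end{align*}
\end{proof}

When $a,a'\in\mathcal W$, also $(\exp(a))'=a'\exp(a)$ lies in
$\mathcal W$. So the exponential of a quasi-Toeplitz matrix is
quasi-Toeplitz.

\section{Final remarks}\label{sec:fin}

The inequalities $\min(h,k)\le\sqrt{hk}$ and $xy\le\frac14(x+y)^2$,
followed by the Cauchy--Schwarz inequality, improve \eqref{eq:kappa} to
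\[
\kappa\le\frac14\Bigl(\sum_{k\in\ZZ}|k|^{1/2}|a_k|\Bigr)^2
\le\frac14\|a\|\w\|a'\|\w .
\]
Thus Theorem \ref{th:gen} covers every symbol with
$\sum_k|k|^{1/2}|a_k|<\infty$, and for fixed $\alpha$ and $\beta$ its
bounds grow at most linearly with $\|a'\|\w$. For instance,
$a(z)=z^{-m}+z^m$, $m\ge1$, has $\kappa=m$, whereas $\|a'\|\w^2=4m^2$.

When $T(a)$ has nonnegative off-diagonal entries, as generators of
Markov chains do, the condition on $\kappa$ is exact.

\begin{proposition}\label{prop}
Let $a\in\mathcal W$ with $a_k\ge0$ for all $k\ne0$, and let
$E\in\mathcal F$. Then $F\in\mathcal F$ if and only if $\kappa<\infty$.
\end{proposition}

\begin{proof}
Sufficiency is Theorem \ref{th:gen}. For necessity, note that the proof
of \eqref{eq:pert} does not use $\kappa$. Hence
$\exp(A)-\exp(T(a))\in\mathcal F$, and we may assume $E=0$. Replacing
$a$ by $a-a_0$ multiplies $F$ by $e^{-a_0}$, so we may also assume
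$a_0=0$. All terms of \eqref{eq:walks} are then entrywise nonnegative.
Keeping only $n=2$ in \eqref{eq:F}, we get
\[
\|F\|\f\ge\frac12\sum_{h,k\ge1}a_{-h}a_k\|\Delta(-h,k)\|\f=\frac12\kappa ,
\]
since $\Delta(-h,k)$ has a one exactly in the $\min(h,k)$ rows $i$ with
$\max(0,h-k)<i\le h$.
\end{proof}

As an example, take $a_0=0$ and $a_k=|k|^{-3/2}$ for $k\neq0$. Then
\[
\kappa=\sum_{m\ge1}\Bigl(\sum_{k\ge m}k^{-3/2}\Bigr)^2
\ge\sum_{m\ge1}\frac4m=\infty ,
\]
a computation made in \cite[Section 3]{bmm} for a product of two
Toeplitz matrices. By Proposition \ref{prop}, $F\notin\mathcal F$,
although $\sum_k|k|^\theta|a_k|<\infty$ for all $0\le\theta<\frac12$.
So the exponent $\frac12$ above cannot be lowered.

The bound on $D_n$ can also be summed against other power series, as is
done in \cite{bmm2}. Suppose that $f(x)=\sum_{n\ge0}f_nx^n$ has radius
of convergence larger than $\xi$, and let $g(x)=\sum_{n\ge0}|f_n|x^n$.
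Since $f(A)-T(f(a))=\sum_nf_nD_n$, under the assumptions of Theorem
\ref{th:gen} we have
\[
\|f(A)-T(f(a))\|\f\le\frac12\kappa\,g''(\alpha)+g(\xi)-g(\alpha).
\]

For $m\times m$ matrices, replace $\ZZ^+$ by $\{1,\ldots,m\}$
throughout. A step $k$ can leave this interval from at most $|k|$
positions, and can enter it at no more than $|k|$ positions. Hence
Lemma \ref{lem} holds with $\min(|k_r|,|k_s|)$ in place of
$\min(k_r^-,k_s^+)$. Theorems \ref{th:toep} and \ref{th:gen} then hold,
with the same proofs, once $\kappa$ is replaced in the assumptions and
in the bounds by $\sum_{h,k\in\ZZ}\min(|h|,|k|)\,|a_ha_k|$. This
constant does not depend on $m$ and is at most $\|a'\|\w^2$.

\subsection{Conclusions}

The theorem of Bini and Meini follows from one expansion and one count.
The count also explains the form of the estimate: $\binom n2$ is the
number of choices of an exit step and a re-entry step, $\kappa$ weighs
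these two steps, $\alpha^{n-2}$ weighs the others, and $\xi^n-\alpha^n$
weighs the products that involve $E$. For general complex coefficients
the terms of \eqref{eq:walks} may cancel, and we have not determined
exactly which $a\in\mathcal W$ give $F\in\mathcal F$.

\end{document}
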